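# Parallel Online Bin Packing: Ratio 5/4 + ε with Finitely Many Copies, and 3/2 with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-copy online algorithm for bin packing builds $k$ packings of one item sequence and pays for the best of them. This is essentially the same as receiving $\log_2 k$ bits of advice. Fekete, Grosse-Holz, Keldenich and Schmidt gave $k$-copy algorithms whose asymptotic competitive ratio tends to $3/2$, and which pass the lower bound of $1.54278$ for a single online algorithm at $k=11$. The best published ratio for any constant, or even sublinear, amount of advice is $1.47012+\varepsilon$.

We show that for every $\varepsilon>0$, a number of copies that depends only on $\varepsilon$ achieves asymptotic ratio $5/4+\varepsilon$. This number is very large, so we also treat small $k$. Three copies achieve asymptotic ratio $3/2$, and two copies achieve $20/13<1.5385$. Hence one bit of advice is enough to outperform every deterministic online algorithm asymptotically.

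## 1 Introduction

An online algorithm for bin packing has to decide how much room to leave for items that may never come. If it may keep several packings and select one at the end, each packing can prepare for a different future. Fekete et al. [9] call such a collection of $k$ online algorithms a *$k$-copy algorithm*. Their work leads to two questions. How good can the best packing be if $k$ is a large constant? And how many copies are needed to do better than any single online algorithm?

We improve the known bound for the first question and answer the second exactly.

### 1.1 Our Results

All our algorithms are deterministic, accept arbitrary item sizes in $(0,1]$, and know nothing about the input in advance. All ratios are asymptotic.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a $k$-copy online algorithm, with $\log_2 k\le 2^{\mathrm{poly}(1/\varepsilon)}$, whose best copy uses at most $(5/4+\varepsilon)\,\mathrm{OPT}(I)+O_\varepsilon(1)$ bins on every input $I$.*

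This improves the limit $3/2$ of Predictive Harmonic$_3$ (PH3) [9] and the ratio $1.47012+\varepsilon$ of Angelopoulos et al. [2]. It also implies the conjecture of Boyar et al. [6] that sublinear advice allows a ratio below $4/3$.

**Theorem 2.** *There is a 2-copy online algorithm with asymptotic competitive ratio at most $20/13$, and a 3-copy online algorithm with asymptotic competitive ratio at most $3/2$.*

Since $20/13<1.54278$, the least number of copies that beats every deterministic online algorithm is two, where PH3 needs eleven to pass this bound. Three copies give a guarantee that PH3 does not reach for any finite $k$.

### 1.2 Related Work on Online Bin Packing

No deterministic online algorithm has a ratio below $1.54278$ [5]. Advanced Harmonic achieves $1.57829$ [4], and a recent preprint retunes it to $1.57822$ [14].

Theorem 2 uses two standard tools from this line of work: placing a fixed fraction of each size class in bins that wait for a large item [13, 16, 18], and combining several weight functions [18, 4]. Theorem 1 uses the idea of packing an item first and fixing its role later, which appears in the work of Babel et al. [3] and of Heydrich and van Stee [12].

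### 1.3 Related Work on Online Bin Packing with Advice

For inputs of $n$ items, Boyar et al. [6] obtained ratio $3/2$ with $O(\log n)$ bits and $4/3+\varepsilon$ with $2n+o(n)$ bits. Renault et al. [17] obtained $1+\varepsilon$ with linear advice. Angelopoulos et al. [2] reached $3/2+\varepsilon$ and $1.47012+\varepsilon$ with constant advice. Mikkelsen [15] proved that any ratio below $4-2\sqrt2\approx1.1716$ requires $\Omega(n)$ bits.

Reserving space for rounded items according to advice goes back to [6, 17]. Boyar et al. also observed that removing items of total size at most $1/4$ from a bin makes room for rounding, at the cost of a factor $5/4$. The difficulty lies in tightly packed bins without such items, for which they spend advice on every item. We handle these bins by letting earlier items define the rounding of later ones. We combine this with linear grouping [8] and a variant of the configuration linear program [10].

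### 1.4 Related Work on Parallel Online Algorithms

Parallel solutions have been studied for independent sets by Halldórsson et al. [11] and for makespan scheduling by Albers and Hellwig [1]. The closest predecessor of Theorem 2 is PH3, whose copies differ in the fraction of small items that they set aside for bins with large items. We keep this design, but use one fraction per size class and compare consecutive copies directly.

## 2 Preliminaries

### 2.1 $k$-Copy Online Algorithms

A $k$-copy online algorithm is a set $\mathcal A=\{A_1,\dots,A_k\}$ of deterministic online algorithms. Its cost on a list $I$ is $\min_i A_i(I)$, where $A_i(I)$ counts the nonempty bins of $A_i$. If this cost is at most $R\cdot\mathrm{OPT}(I)+O(1)$ for all $I$, then the asymptotic competitive ratio of $\mathcal A$ is at most $R$. Naming the best copy takes $\lceil\log_2k\rceil$ bits of advice.

### 2.2 Bin Packing

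We write $\mathrm{size}(I)$ for the total size of a list, so $\mathrm{OPT}(I)\ge\mathrm{size}(I)$. We use the size classes

$$S=(0,\tfrac14],\quad T=(\tfrac14,\tfrac13],\quad M=(\tfrac13,\tfrac12],\quad L=(\tfrac12,\tfrac23],\quad XL=(\tfrac23,1].$$

In any bin, the classes of the items outside $S$ form a sub-multiset of one of

$$\{XL,T\},\ \{L,M\},\ \{L,T\},\ \{M,M,T\},\ \{M,T,T\},\ \{T,T,T\}.\tag{1}$$

## 3 Probe and Fill

Fix $\delta\in(0,1/6]$ and an integer $K\ge2$. In this section, all items have size at least $\delta$, and the algorithm knows an upper bound $N$ on their number. Section 4 removes both assumptions. Terms $O(1)$ depend only on $\delta$ and $K$.

The algorithm Probe and Fill (PF) puts some items, the *probes*, into bins of their own. A little later it knows how each probe ranks among similar items, and only then does it decide how to fill the rest of that bin.

Let $G$ be the least multiple of $72$ with $G\ge\delta^{-2}$. Cut the input into at most $K^2$ consecutive *batches* of $b=\lceil N/K^2\rceil$ items, the last one possibly shorter. An item *precedes* another if it belongs to an earlier batch.

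**Definition 3 (Cells and groups).** The following objects are defined batch by batch.

- The *thresholds* of a batch are the multiples of $1/G$ in $[0,1]$, together with all numbers in $(0,1)$ of the form
$$1-x,\qquad (1-x)/2,\qquad 2/3-x,$$
where $x$ is the rounded size of an item of an earlier batch.
- For consecutive thresholds $\pi<\pi'$, the items of the batch with size in $(\pi,\pi']$ form a *cell* with *cap* $\pi'$.
- When the batch is complete, each nonempty cell $C$ is sorted by nonincreasing size and cut into at most $K$ *groups* of $\lceil|C|/K\rceil$ items, the last one possibly smaller. The *rounded size* $x_i$ of an item $i$ is the largest size in its group.

The cell of an item is known on arrival, and its group is known at the end of its batch. All items of a cell lie in the same size class as its cap.

The cap of an item $i$, meaning the cap of its cell, is the least threshold of its batch that is at least $x_i$. In particular, it is less than $x_i+1/G$. A set of total rounded size at most $1$ has at most $1/\delta$ items, so we obtain:

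> **(R)** If a set of items has total rounded size at most $s\le1$, then its caps sum to at most $s+\delta$. After deleting any one item, they sum to at most $s$.

**Definition 4 (Patterns).** A *regular slot* for a nonempty cell $C$ is a space for one item, of width equal to the cap of $C$. If $C$ has class $T$ or $M$, a *spare slot* for $C$ is a space for one item, of width $1/3$ or $1/2$, respectively.

- A *fixed pattern* is a multiset of regular slots of total width at most $1$.
- An *adaptive pattern* consists of a group $g$ of a cell $C$ and a possibly empty multiset of slots. Each slot is either a regular slot for a cell of a later batch or a spare slot for $C$ itself. The widths and the rounded size of $g$ sum to at most $1$.

We name a cell by its batch number and the rank of its interval, and a group by one further index in $\{1,\dots,K\}$. Each cell contributes at most $3K$ thresholds to later batches. Hence all cell names come from an input-independent set of size $\Gamma=K^2G(3K+1)^{K^2}$. A pattern has at most $1/\delta$ slots, so all pattern names come from an input-independent set of size $\Pi=(K\Gamma+1)(\Gamma+1)^{\lfloor1/\delta\rfloor}$.

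Put $H=K(\Pi+K\Gamma)$ and $h=\lceil N/H\rceil$. Cut each cell, in order of arrival, into at most $H$ *blocks* of $h$ items, the last one possibly shorter.

**Definition 5 (Plans).** A *plan* specifies a set of marked block numbers in $\{1,\dots,H\}$ for each cell name, and a number $n_P\in\{0,\dots,H\}$ for each pattern name $P$.

There are $2^{\Gamma H}(H+1)^\Pi$ plans. This number does not depend on $N$.

**Algorithm 6 (Probe and Fill).** Given $N$ and a plan, proceed as follows.

- At the start, for each fixed pattern $P$, equip $n_Ph$ empty bins with the slots of $P$.
- An arriving item of a marked block is a *probe*. It is put into a new bin.
- Any other item is put into a free regular slot for its cell. If there is none, it *requests* a free spare slot of its size class, which may have been created for any cell. If there is none either, it *overflows* into a new bin.
- At the end of a batch, for each adaptive pattern $P$ of a group $g$ of this batch, equip $n_Ph$ bins with the slots of $P$. Use bins that hold a probe from $g$ and have no pattern yet for as long as there are any, and empty bins after that.

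A plan may be unsuitable for the input. Instructions about nonexistent groups are then ignored, and an item that does not fit into its prescribed bin gets a new bin. Thus every plan gives a valid online algorithm.

### 3.1 A Linear Program

Fix an input $I$. Let $a_{PC}$ be the number of slots for cell $C$ in pattern $P$. Let $Z$ be the optimum of the following program, in which $z_P\ge0$ counts bins with pattern $P$ and $q_C\ge0$ stands for the fraction of probes in $C$:

$$
\begin{aligned}
\text{Minimize }\ &\sum_P z_P\\
\text{subject to }\ &q_C|C|+\sum_Pa_{PC}z_P\ge|C| &&\text{for each nonempty cell } C,\\
&\sum_{P\text{ adaptive for }g}z_P=q_C|g| &&\text{for each group } g\subseteq C.
\end{aligned}
$$

Fixed patterns with one slot give a feasible solution, so $Z\le N$.

**Lemma 7.** *For some plan, PF uses at most $Z+2N/K+O(1)$ bins.*

*Proof.* Take an optimal solution and set $n_P=\lceil z_P/h\rceil\le H$. Set $n_P=0$ for names that are not patterns of this input. Then every item fits into the slot it is sent to, and at most $Z+\Pi h$ bins receive a pattern.

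For a cell $C$ with blocks $C_1,C_2,\dots$, let $q'=\min\{q_C,1\}$. Consider the vectors $\xi$ with entries in $[0,1]$ such that
$$\sum_\ell\xi_\ell\,|C_\ell\cap g|=q'|g|\qquad\text{for all groups }g\subseteq C.$$
This polytope contains the constant vector $q'$. It has at most $K$ equations, so each vertex has at most $K$ fractional entries. Choose a vertex and mark the blocks with $\xi_\ell>0$. Each group $g$ then has at least $q'|g|$ probes, and $C$ has at most $q'|C|+Kh$ probes. The adaptive patterns of $g$ ask for at least $q'|g|$ bins. Therefore at most $Kh$ probe bins per cell remain without a pattern.

It remains to count overflows. Cell $C$ has at most $(1-q')|C|\le\sum_Pa_{PC}z_P$ items that are not probes, so at least that many slots are created for $C$. The regular ones exist before the batch of $C$ begins, and the spare ones appear when it ends. Hence only the classes $T$ and $M$ make requests. Moreover, in each of these classes, the number of requests during a batch is at most the number of spare slots created at its end.

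Consider the last overflow in one of these classes. At that moment, all spare slots of the class from earlier batches are occupied. So the number of requests served is at least the number of requests made in earlier batches, and the class has at most $b$ overflows in total.

Altogether PF uses at most $Z+(\Pi+K\Gamma)h+2b\le Z+2N/K+O(1)$ bins. ∎

Call a packing of the rounded items *separated* if no bin contains two items larger than $1/4$ from the same batch.

**Lemma 8.** *There is a separated packing with at most $\mathrm{OPT}(I)+4N/K+O(1)$ bins.*

*Proof.* Start from an optimal packing. In each cell, give every item of the first group its own bin, and move the rounded items of each other group into the places of the preceding group. This packs the rounded items with at most $N/K+\Gamma$ additional bins.

Now sort all items larger than $1/4$ by nonincreasing rounded size and cut them into runs of $Kb$ items. Give every item of the first run, and of an incomplete last run, its own bin. Move each other run into the places of the preceding run by an independent, uniformly random bijection.

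Two given places receive items of the same batch with probability at most $b/(Kb)=1/K$. A bin has at most three of these places, so at most $N$ pairs of places share a bin. Some outcome therefore has at most $N/K$ offending pairs. Move one item of each such pair into a new bin. This second step adds at most $2Kb+N/K\le3N/K+2K$ bins. ∎

### 3.2 Competitive Ratio

The core of the analysis is the following bound.

**Theorem 9.** *If there is a separated packing with $m$ bins, then $Z\le\frac54m$.*

We prove it by duality. An optimal dual solution consists of a *price* $y_C\ge0$ for each nonempty cell and a real number $\mu_g$ for each group. Items and slots inherit the price of their cell, and $y(\cdot)$ denotes the total price of a set of items or of the slots of a pattern. We have $Z=\sum_iy_i$, and the dual constraints are

$$y(P)\le1\ \ (P\text{ fixed}),\qquad y(P)+\mu_g\le1\ \ (P\text{ adaptive for }g),\qquad |C|\,y_C\le\sum_{g\subseteq C}|g|\,\mu_g.$$

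For an item $i$ of group $g$, define
$$r_i=1-y_i-\max\{y(P):P\text{ adaptive for }g\}.$$
Then $r_i\ge\mu_g-y_i$, and so $\sum_{i\in C}r_i\ge0$ for every cell $C$.

We will choose a multiplier $\kappa_C\in[0,1]$ for each cell and give each item $i\in C$ the *weight* $w_i=y_i+\kappa_i r_i$, where $\kappa_i=\kappa_C$. For every such choice, $Z\le\sum_iw_i$. It thus suffices to find multipliers for which every bin $B$ of the separated packing has weight $w(B)\le5/4$.

We use three facts throughout.

**(F1)** For every bin $B$ and $i\in B$, we have $y(B)\le1+y_i$. Indeed, by (R), the other items of $B$ form a fixed pattern.

**(F2)** All prices are at most $1$. Prices in $M$, $T$ and $S$ are at most $1/2$, $1/3$ and $1/4$, respectively. This follows from fixed patterns that repeat one cell. Likewise, adaptive patterns with zero, one or two spare slots give $r_i\le1-y_i$ for all items, $r_i\le1-2y_i$ in $M$, and $r_i\le1-3y_i$ in $T$.

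**(F3)** If $i$ precedes $j$ and $x_i+x_j\le1$, then $r_i\le1-y_i-y_j$. Indeed, $1-x_i$ is a threshold of the batch of $j$, so the cap of $j$ is at most $1-x_i$. With $e=y_i+y_j-1$, it follows that
$$w_i+w_j\le1+(1-\kappa_i)e+\kappa_jr_j.$$

Let $1-\lambda$ be the largest price of a cell of class $L$, with $\lambda=1$ if there is no such cell. The next lemma supplies the multipliers when $\lambda<1/4$.

**Lemma 10.** *Let $0\le\lambda<1/4$ and $d=1/4-\lambda$. There are functions $\kappa_L:[\lambda,1]\to[0,1]$ and $\kappa_M:[0,1]\to[0,1]$ such that the following hold for all $u\in[\lambda,1]$ and $v,v'\in[0,1]$, where $e=\frac12-u-\frac v2$.*

1. $u\kappa_L(u)\le d$ *and* $v\kappa_M(v)\le d$.
2. $(1-\kappa_L(u))\,e+v\kappa_M(v)\le\frac14$.
3. $(1-\kappa_M(v))\,e+u\kappa_L(u)\le\frac14$.
4. $\min\{\frac\lambda2,\frac{3\lambda-v-v'}2\}+v\kappa_M(v)+v'\kappa_M(v')\le\frac14$.

*Proof.* First let $d\ge9/100$. Take $\kappa_L(s)=\kappa_M(s)=\max\{0,\frac35-s\}$. Claim 1 holds because $s(\frac35-s)\le\frac9{100}$.

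If $e\le0$, Claims 2 and 3 follow from Claim 1. So let $e>0$, which implies $u<1/2$. If $v>3/5$, both left-hand sides are at most $e+u<1/5$. Otherwise, the left-hand side of Claim 2 equals
$$\tfrac15+\left(\tfrac u{10}-u^2\right)+\left(\tfrac{2v}5-v^2\right)-\tfrac{uv}2\ \le\ \tfrac15+\tfrac1{400}+\tfrac1{25}<\tfrac14,$$
and that of Claim 3 equals
$$\tfrac14-\tfrac12\left(u+v-\tfrac3{10}\right)^2-\tfrac12\left(u+\tfrac1{10}\right)^2.$$
For Claim 4, note that $v\kappa_M(v)-v/2\le1/400$ and $\lambda\le4/25$. So the left-hand side is at most $\frac6{25}+\frac1{200}<\frac14$.

Now let $d<9/100$ and put $\beta=9d^2$. Then $\beta\le d<\lambda$. Take $\kappa_L(u)=d/u$ and $\kappa_M(v)=\min\{1,\beta/v\}$, with $\kappa_M(0)=1$. Claim 1 holds because $v\kappa_M(v)=\min\{v,\beta\}$.

As a function of $v$, the left-hand side of Claim 2 is largest at $v=\beta$. Write $u=\lambda+s$ with $s\ge0$. Then
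$$u\left[\tfrac14-\left(1-\tfrac du\right)\left(\tfrac12-u-\tfrac\beta2\right)-\beta\right]=s^2+\left(\tfrac14-3d-\tfrac\beta2\right)s+\tfrac78d^2\ \ge\ s^2-ds+\tfrac78d^2\ \ge\ 0,$$
where we used $\frac14\ge\frac52d$ and $\beta\le d$. This proves Claim 2.

The left-hand side of Claim 3 equals $d$ if $v\le\beta$. For $v>\beta$, it is at most
$$\left(1-\tfrac\beta v\right)\left(\tfrac14+d-\tfrac v2\right)+d\ \le\ \tfrac14+2d+\tfrac\beta2-\sqrt{2\beta\left(\tfrac14+d\right)}$$
by the inequality of arithmetic and geometric means. This is at most $1/4$, since
$$2\beta\left(\tfrac14+d\right)-\left(2d+\tfrac\beta2\right)^2=\tfrac{d^2}2-\tfrac{\beta^2}4\ge0.$$

Finally, the left-hand side of Claim 4 is at most $\frac\lambda2+2\beta=\frac18+d(18d-\frac12)<\frac14$. ∎

*Proof of Theorem 9.* Let $\sigma$ be the largest price of a cell of class $S$, with $\sigma=0$ if there is no such cell. Let $B$ be a bin of the separated packing. All sizes below are rounded sizes.

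**Case 1: $\lambda<1/4$.**

Regular slots of total width at most $1/3$ form a fixed pattern together with the most expensive $L$-cell, so their total price is at most $\lambda$. In particular, an item of size at most $1/3$ has price at most $\lambda$, and an item of size at most $1/6$ has price at most $\lambda/2$.

Give an $L$-cell of price $1-u$ the multiplier $\kappa_L(u)$, and an $M$-cell of price $(1-v)/2$ the multiplier $\kappa_M(v)$. All other multipliers are $0$. By (F2), the terms $\kappa_ir_i$ of $L$-items and $M$-items are at most $u\kappa_L(u)\le d$ and $v\kappa_M(v)\le d$, respectively.

*(a) $B$ has at most one item from $L\cup M$.* Either $B$ is a single item, or it contains an item of size at most $1/3$. So $y(B)\le1+\lambda$ by (F1) and (F2), and $w(B)\le1+\lambda+d=5/4$.

*(b) $B$ has an $L$-item and an $M$-item.* Their prices sum to $1+e$ with $e=\frac12-u-\frac v2$, and one of them precedes the other. If $B$ has no further item, then (F3) and Claim 2 or 3 give $w(B)\le5/4$.

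Otherwise $e\le0$ by (F1), so by (F3) the two items weigh at most $1+d$. The remaining items have total size below $1/6$. By (R), their caps sum to at most $1/3$, so they weigh at most $\lambda$.

*(c) $B$ has two $M$-items,* with prices $(1-v)/2$ and $(1-v')/2$. Since $\kappa_M\le1$, the first weighs at most
$$\tfrac12-\tfrac v2+v\kappa_M(v)\le\tfrac12+\tfrac12v\kappa_M(v)\le\tfrac{1+d}2,$$
and the same bound holds for the second. If there is at most one further item, then $w(B)\le1+d+\lambda$.

Otherwise, as the further items have total size below $1/3$, one of them is smaller than $1/6$ and has price at most $\lambda/2$. By (R), the caps of the other further items sum to at most $1/3$, so their total price is at most $\lambda$. Together with (F1), this gives
$$y(B)-1\le\min\left\{\tfrac\lambda2,\tfrac{3\lambda-v-v'}2\right\}.$$
Claim 4 now yields $w(B)\le5/4$.

**Case 2: $\lambda\ge1/4$ and $\sigma\ge1/12$.**

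Set all multipliers to $0$. A bin with an $S$-item has price at most $5/4$ by (F1) and (F2). Prices in $L$ are at most $3/4$. By (1) and (F2), only bins of type $\{XL,T\}$ and $\{M,M,T\}$ remain. Note that regular slots of total width at most $3/4$ have total price at most $1-\sigma\le11/12$.

In a bin $\{XL,T\}$, the $XL$-item has cap at most $3/4$, so $y(B)\le\frac{11}{12}+\frac13=\frac54$. The same bound holds for a bin $\{M,M,T\}$ in which both $M$-items have size at most $3/8$, because $3/8$ is a threshold.

Suppose instead that one $M$-item is larger than $3/8$. Let $i$ be the other $M$-item and $t$ the $T$-item. Then $x_i+2x_t\le1-\frac38+\frac13=1-\frac1{24}$. As $3/G\le1/24$, one slot for $i$ and two for $t$ form a fixed pattern, so $y_i+2y_t\le1$. With $y_i\le1/2$, we get $y_i+y_t\le3/4$ and hence $y(B)\le5/4$.

**Case 3: $\lambda\ge1/4$ and $\sigma<1/12$.**

Choose the multipliers as in the following table, and set all others to $0$. The last two columns follow from (F2).

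| Class | Price | Multiplier | $w_i-y_i$ at most | $w_i$ at most |
|---|---|---|---|---|
| $XL$ | $1-u$ with $u<\frac14$ | $\frac13$ | $\frac u3\le\frac1{12}$ | $1$ |
| $M$ | $\frac{1-v}2$ | $\max\{0,\frac12-v\}$ | $\frac1{16}$ | $\frac12-v\min\{v,\frac12\}$ |
| $T$ | $\frac14+p$ with $0<p\le\frac1{12}$ | $4p$ | $p-12p^2\le\frac1{48}$ | $\frac13$ |

By (1), we have $w(B)-y(B)\le\frac2{16}+\frac1{48}=\frac7{48}$ for every bin. If $B$ has an $S$-item, then (F1) gives $w(B)\le1+\frac1{12}+\frac7{48}<\frac54$.

Weights in $XL$, $L$, $M$ and $T$ are at most $1$, $3/4$, $1/2$ and $1/3$. So again only the types $\{XL,T\}$ and $\{M,M,T\}$ remain. Let $t$ be the $T$-item. If $y_t\le1/4$, then $w_t\le1/4$ and we are done. So let $y_t=\frac14+p$ with $0<p\le\frac1{12}$.

*Type $\{XL,T\}$.* Let the $XL$-item have price $1-u$. If $u\ge1/4$, then $w(B)\le\frac34+\frac13$. Otherwise apply (F3) with $e=\frac14+p-u$. If the $XL$-item comes first, then
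$$w(B)\le1+\tfrac23\cdot\tfrac13+\tfrac1{48}<\tfrac54.$$
If $t$ comes first, then, since $1-4p\ge2/3$,
$$w(B)\le1+(1-4p)\left(\tfrac14+p-u\right)+\tfrac u3\le1+(1-4p)\left(\tfrac14+p\right)\le\tfrac54.$$

*Type $\{M,M,T\}$.* First consider an $M$-item $i\in B$ of price $(1-v)/2$ that precedes $t$. We have $x_t\le(1-x_i)/2$, and this bound is a threshold of the batch of $t$. So the group of $i$ has an adaptive pattern with two slots for the cell of $t$, and $r_i\le\frac v2-2p$. From $\frac12-v\le\kappa_i\le\frac12$ we get
$$w_i\le\tfrac12-\tfrac v2+\tfrac v4-2p\left(\tfrac12-v\right)=\tfrac12-p-v\left(\tfrac14-2p\right)\le\tfrac12-p.\tag{2}$$

There are three possible orders.

- *Both $M$-items precede $t$.* The table gives $w_t\le\frac14+2p$, so $w(B)\le5/4$ by (2).

- *Exactly one $M$-item precedes $t$.* Let $j$ be the other one, and now write its price as $(1-v)/2$. Then $x_j\le\frac23-x_t$, which is a threshold of the batch of $j$. The adaptive pattern for the group of $t$ with one spare slot and one slot for $j$ gives $r_t\le\frac v2-2p$. Hence $w_t\le\frac14+p+2pv-8p^2$. By (2) and the table,
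$$w(B)\le\tfrac54+2pv-8p^2-v\min\{v,\tfrac12\}.$$

- *The item $t$ precedes both $M$-items.* Let $j$ be the smaller one, with price $(1-v)/2$. Then $x_j\le(1-x_t)/2$, which is a threshold of the batch of $j$. The adaptive pattern for the group of $t$ with two slots for $j$ gives $r_t\le v-\frac14-p$. Hence $w_t\le\frac14+4pv-4p^2$, and
$$w(B)\le\tfrac54+4pv-4p^2-v\min\{v,\tfrac12\}.$$

The last two bounds are at most $5/4$, because $2pv-8p^2\le4pv-4p^2\le\min\{v^2,v/3\}$. ∎

Lemmas 7 and 8 and Theorem 9 combine as follows.

**Corollary 11.** *For every list $I$ of at most $N$ items of size at least $\delta$, there is a plan with which PF uses at most $\frac54\mathrm{OPT}(I)+7N/K+O(1)$ bins.*

## 4 Parallel Probe and Fill

We run all plans in parallel. Two further steps deal with very small items and with the unknown length of the input.

*Proof of Theorem 1.* Put $\eta=\varepsilon/30$, $\delta=\eta^2$, $K=\lceil\eta^{-3}\rceil$ and $\Lambda=\lceil\log_2K\rceil$.

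Pack the items smaller than $\delta$ by Next Fit into containers of capacity $\eta$. Whenever a container is opened, treat it as a newly arrived item of size $\eta$. This turns $I$, online, into a list $I'$ of $n$ items of size at least $\delta$. In particular, $n\le\mathrm{OPT}(I')/\delta$.

All containers but the last hold more than $\eta(1-\eta)$, so $\mathrm{size}(I')\le\mathrm{size}(I)/(1-\eta)+\eta$. Take an optimal packing of $I$, delete the items smaller than $\delta$, and add the containers by First Fit. Either no new bin is opened, or all bins but one have load above $1-\eta$. Therefore
$$\mathrm{OPT}(I')\le\frac{\mathrm{OPT}(I)}{(1-\eta)^2}+2.$$

There is one copy for each pair of a plan and a shift $s\in\{0,\dots,\Lambda-1\}$. This copy cuts $I'$ into *epochs* that end at the positions $2^s,2^{s+\Lambda},2^{s+2\Lambda},\dots$ In the epoch that ends at position $N$, it runs PF from scratch with its plan and the bound $N$.

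Let $2^{\nu-1}<n\le2^\nu$, and consider the shift $s\equiv\nu\pmod\Lambda$. Its last epoch has $N=2^\nu<2n$. The earlier epochs contain at most $2^{\nu-\Lambda}\le2n/K$ items, so they occupy at most that many bins, whatever the plan. For the plan that Corollary 11 provides for the last epoch, the number of bins is at most
$$\tfrac54\mathrm{OPT}(I')+\frac{16n}K+O(1)\ \le\ \frac{\frac54+16\eta}{(1-\eta)^2}\,\mathrm{OPT}(I)+O(1)\ \le\ \left(\tfrac54+\varepsilon\right)\mathrm{OPT}(I)+O(1).$$

The number of copies is $k=\Lambda\,2^{\Gamma H}(H+1)^\Pi$, and each of $\Gamma$, $\Pi$ and $H$ is at most $2^{\mathrm{poly}(1/\varepsilon)}$. ∎

## 5 Staggered Harmonic

For small $k$ we use a much simpler algorithm, Staggered Harmonic (SH). This section is independent of Sections 3 and 4.

Fix a target ratio $R\in[3/2,2)$ and put $c=1-1/R$. Items in $(1/2,1-c]$ are called *hosts*. A *shared bin* consists of a sub-bin of capacity $1-c$ for a host and a sub-bin of capacity $c$.

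The interval $(0,1/3]$ is divided into finitely many classes, each with two parameters $j$ and $\gamma$.

- In the lowest class $(0,x_0]$, an item of size $x$ has *measure* $m(x)=x$, and we set $j=1-x_0$ and $\gamma=c-x_0$.
- In every other class, $m(x)=1$. Here $j$ and $\gamma$ are integers such that any $j$ items of the class fit into a bin and any $\gamma$ fit into capacity $c$.

**Algorithm 12 (Staggered Harmonic).** Copy $i$ has a fraction $\alpha_i\in[0,1]$ for each class.

- Items larger than $1-c$ are packed alone, and items of $M$ are packed in pairs.
- A host goes into the first shared bin that has no host.
- An item of size at most $1/3$ is *reserved* if the measure reserved so far in its class is less than $\alpha_i$ times the total measure of the class, including this item. Otherwise it is *plain*.
- Plain items of a class are packed $j$ to a bin, and reserved items $\gamma$ to a sub-bin of capacity $c$. The lowest class uses Next Fit in both cases. Each new sub-bin is taken from the first shared bin in which it is still unused.

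### 5.1 Competitive Ratio

For $x\le1/3$, define
$$U_i(x)=\frac{1-\alpha_i}{j}\,m(x),\qquad V_i(x)=U_i(x)+\frac{\alpha_i}{\gamma}\,m(x).$$
Let $U_i=V_i=1/2$ on $M$ and $U_i=V_i=1$ above $1-c$. For hosts, let $U_i=1$ and $V_i=0$.

In each class, the reserved measure stays within $1$ of $\alpha_i$ times the total measure. All but one of the plain bins of the class hold measure at least $j$, and all but one of its sub-bins hold measure at least $\gamma$. The number of shared bins is the larger of the number of hosts and the number of used sub-bins of capacity $c$. Summing the weights over the input, we get
$$A_i(I)\le\max\{U_i(I),V_i(I)\}+O(1).\tag{3}$$

**Lemma 13.** *Let $\theta=R/2$. The $k$-copy algorithm SH has asymptotic ratio at most $R$ if*

1. $V_1(x)\le Rx$ *for all $x\le1/3$,*
2. $\theta\,U_i(x)+(1-\theta)V_{i+1}(x)\le Rx$ *for all $x\le1/3$ and $i<k$, and*
3. $U_k(B)\le R$ *for every set $B$ of items that fits into one bin.*

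*Proof.* Conditions 1 and 2 also hold for $x>1/3$, because $1/2\le R/3$, $\theta=R/2$ and $R(1-c)=1$. So they can be summed over the input.

If $U_k(I)\ge V_k(I)$, then (3) and Condition 3 give the bound for copy $k$. Otherwise, let $i$ be the least index with $V_i(I)>U_i(I)$. If $i=1$, then Condition 1 gives the bound for copy $1$. If $i>1$, then
$$\min\{A_{i-1}(I),A_i(I)\}\le\theta\,U_{i-1}(I)+(1-\theta)V_i(I)+O(1)\le R\cdot\mathrm{size}(I)+O(1).\qquad∎$$

### 5.2 SH as a 2-Copy Online Algorithm

*Proof of Theorem 2 for two copies.* Let $R=20/13$, so $c=7/20$ and $\theta=10/13$. Use the parameters below. The last two columns give upper bounds over the whole class.

| Class | $j$ | $\gamma$ | $\alpha_1$ | $\alpha_2$ | $U_1$ | $U_2$ | $V_2$ | $V_1/x$ | $(10U_1+3V_2)/x$ |
|---|---|---|---|---|---|---|---|---|---|
| (1/4, 1/3] | 3 | 1 | 0 | 1/4 | 1/3 | 1/4 | 1/2 | 1.334 | 19.34 |
| (1/6, 1/4] | 4 | 1 | 0 | 0 | 1/4 | 1/4 | 1/4 | 1.500 | 19.50 |
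| (1/7, 1/6] | 6 | 2 | 1/7 | 10/13 | 1/7 | 1/26 | 11/26 | 1.500 | 18.89 |
| (1/8, 1/7] | 7 | 2 | 1/8 | 19/26 | 1/8 | 1/26 | 21/52 | 1.500 | 19.70 |
| (7/60, 1/8] | 8 | 2 | 1/9 | 9/13 | 1/9 | 1/26 | 5/13 | 1.429 | 19.42 |
| (1/10, 7/60] | 8 | 3 | 1/9 | 9/13 | 1/9 | 1/26 | 7/26 | 1.482 | 19.19 |
| (1/12, 1/10] | 10 | 3 | 1/11 | 8/13 | 1/11 | 1/26 | 19/78 | 1.455 | 19.68 |
| (1/13, 1/12] | 12 | 4 | 1/13 | 1 | 1/13 | 0 | 1/4 | 1.250 | 19.75 |
| (0, 1/13] | 12/13 | 71/260 | 7/40 | 1 | $143x/160$ | 0 | $260x/71$ | 1.535 | 19.93 |

These two columns stay below $20/13$ and $20$, respectively. This gives Conditions 1 and 2.

For Condition 3, note that $U_2(x)\le3x/2$ for $x\le1/2$. So assume that $B$ contains an item larger than $1/2$, which has weight $1$.

If $B$ also contains an $M$-item, or two items in $(1/6,1/3]$, these contribute $1/2$ and leave less than $1/6$ of the bin. That space holds at most one item larger than $1/12$, so $U_2(B)\le\frac32+\frac1{26}=\frac{20}{13}$.

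Otherwise, $B$ has at most one item in $(1/6,1/3]$ and at most five in $(1/12,1/6]$. Then $U_2(B)\le1+\frac14+\frac5{26}<\frac32$. ∎

### 5.3 SH as a 3-Copy Online Algorithm

*Proof of Theorem 2 for three copies.* Let $R=3/2$, so $c=1/3$ and $\theta=3/4$. Use the following parameters.

| Class | $j$ | $\gamma$ | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ |
|---|---|---|---|---|---|
| (1/4, 1/3] | 3 | 1 | 0 | 0 | 1/4 |
| (1/6, 1/4] | 4 | 1 | 0 | 0 | 0 |
| $(\frac1{\ell+1},\frac1\ell]$ for $\ell=6,7,8$ | $\ell$ | 2 | $\frac1{\ell+1}$ | $\frac{\ell+2}{2\ell+2}$ | 1 |
| (0, 1/9] | 8/9 | 2/9 | 1/9 | 5/9 | 1 |

For $x\le1/6$, substitution gives
$$U_1\le x,\quad V_1\le\tfrac32x,\quad U_2\le\tfrac12x,\quad V_2\le3x,\quad U_3=0,\quad V_3\le\tfrac92x,$$
which implies Conditions 1 and 2. On $(1/6,1/4]$, all weights are $1/4\le3x/2$. On $(1/4,1/3]$, all weights are $1/3$, except for $U_3=1/4$ and $V_3=1/2$. Here the largest left-hand side is $\frac34\cdot\frac13+\frac14\cdot\frac12=\frac38\le\frac32x$.

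For Condition 3, we again have $U_3(x)\le3x/2$ for $x\le1/2$. Next to an item larger than $1/2$, the items of positive weight are one $M$-item or at most two items in $(1/6,1/3]$. Hence $U_3(B)\le3/2$. ∎

### 5.4 Comparison to Related Algorithms

The table lists numbers of copies that suffice for a given asymptotic ratio.

| Ratio | Earlier work | This paper |
|---|---|---|
| below $1.57829$ | 6 with PH3 [9]; now 1 [14] | 2 |
| below $1.54278$ | 11 [9] | 2, which is optimal by [5] |
| $3/2$ | a large constant [2] | 3 |
| $5/4+\varepsilon$ | exponential in $n$ (linear advice) [17] | a constant depending on $\varepsilon$ |

## 6 Conclusion

Let $R_k$ be the infimum of the asymptotic ratios of deterministic $k$-copy algorithms for bin packing. With the lower bounds of [5] and [15], our results give
$$R_1>1.54278>\tfrac{20}{13}\ge R_2,\qquad R_3\le\tfrac32,\qquad 4-2\sqrt2\le\lim_{k\to\infty}R_k\le\tfrac54.$$

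We do not claim that any of the upper bounds is tight. PF adapts a bin only to its first item. Does adapting again after later items lead below $5/4$? Also, the number of copies in Theorem 1 is far too large for practical use. What is the least $k$ with $R_k<3/2$?
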